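# Quasi-polynomiality of unit-cost planar multicuts and attacks with fixed number of sources

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a planar, or more generally apex-minor-free, network with a fixed number of sources and polynomially bounded integer costs. We show that a most damaging attack within a budget, and in particular a minimum multicut, can be found exactly in quasi-polynomial time. The number of sinks is arbitrary, the network may be directed, and both vertices and edges may be destroyed. The same method finds a smallest 2/3-balanced vertex separator of a connected planar graph in quasi-polynomial time. With costs written in binary, planar multicut is NP-hard already for two sources.

*Keywords:* Network vulnerability; Multicut; Fixed number of sources; Planar separator; Quasi-polynomiality

## 1. Introduction

A basic question about a network is how much service an adversary can cut off at a given cost.

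**Problem 1.1** (*k-source attack problem*). Let $G=(V,E)$ be a simple graph, directed or undirected, with $n\ge 2$ vertices and sources $S=\{s_1,\dots,s_k\}$. Every vertex and edge has a destruction cost $c$, which is a positive integer or $\infty$. Every vertex $v$ has a nondecreasing loss function $d_v:2^S\to\mathbb Z_+$. For an *attack* $F\subseteq V\cup E$, let $I_F(v)$ be the set of sources with no path to $v$ in $G-F$, where $I_F(v)=S$ if $v\in F$. Put $\mathrm{dscn}(F)=\sum_v d_v(I_F(v))$. Given an integer $B\ge2$, find for each budget $b\le B$ an attack that maximizes $\mathrm{dscn}(F)$ subject to $c(F)\le b$.

For undirected edge attacks and additive losses, this is the server network of Hong and Choi [18]. They maximize the ratio $\mathrm{dscn}(F)/c(F)$ in $2^{O(k)}$ times polynomial time. The ratio gives one point of the curve of damage against budget, while Problem 1.1 asks for the whole curve. Its last point is a classical problem.

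**Example 1.2** (*k-source multicut*). Each source has an arbitrary set of sinks, and we seek a cheapest edge set that separates every source from all its sinks. Let $d_v(I)$ count the sources in $I$ of which $v$ is a sink, and make the vertices indestructible. The optimum is the least budget at which all pairs can be disconnected.

An *apex graph* is a graph that becomes planar when some vertex is deleted. Planar graphs, and graphs of any fixed genus, exclude an apex graph as a minor. Throughout, $H$ is a fixed apex graph, and hidden constants may depend on it. Logarithms have base 2. Running times count arithmetic operations and evaluations of the $d_v$.

**Theorem 1.3.** *If the underlying graph of $G$ is $H$-minor-free, then Problem 1.1 can be solved exactly in time $n^{O(k^2\log^5(nB))}$. If, in addition, $G$ is undirected and only edges can be destroyed, it can be solved in time $k^{O(k)}n^{O(\sqrt k\log n\log B)}$.*

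For example, undirected planar multicut with unit costs and a fixed number of sources takes time $n^{O(\log^2 n)}$. Hence it is not NP-hard unless all of NP has quasi-polynomial algorithms. The restriction on the costs is needed.

**Theorem 1.4.** *With costs written in binary, multicut in undirected planar graphs is NP-hard for two sources.*

The method also applies without sources. A *$(q,\varepsilon)$-separator* is a set $F\subseteq V$ such that $V\setminus F$ splits into $q$ possibly empty parts, each of size at most $(1+\varepsilon)n/q$, with no edge between different parts. The 2/3-balanced separators of Lipton and Tarjan [19] are the case $q=2$, $\varepsilon=1/3$.

**Theorem 1.5.** *Fix $q\ge2$ and $0<\varepsilon\le1$. Let $G$ be connected, undirected and $H$-minor-free, with positive integer vertex costs. Given $B\ge2$, in time $n^{O(\log^7(nB))}$ one can find a minimum-cost $(q,\varepsilon)$-separator or conclude that its cost exceeds $B$.*

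In general graphs, multicut with two sources contains the NP-hard three-terminal cut problem [5], and Günlük [16] gave an $O(\log k)$-approximation for $k$ sources. In planar graphs, multicut is polynomial when the total number $t$ of sources *and sinks* is fixed [4]. The closest earlier result is that of Focke, Hörsch, Li and Marx [8], which gives time $f(t)\,n^{O(\sqrt k)}$ in undirected planar graphs for a computable function $f$. Theorem 1.3 has no dependence on $t$, and Theorem 1.4 shows that for binary costs $f$ cannot be a polynomial unless P = NP.

The budgeted problem with one source was studied in [17]. For disconnecting a prescribed number of sinks from one source in a planar graph, Duan [6] obtains approximation ratio 2 with edge deletions, and $2\Delta$ with vertex deletions and maximum degree $\Delta$.

For planar balanced edge cuts there are a 2-approximation [15] and a bicriteria approximation scheme [10]. For vertex separators there is a constant-factor bicriteria approximation [7], and the planar problem with vertex weights is NP-complete [12]. To our knowledge, no quasi-polynomial exact algorithm has been published for unweighted planar vertex separators.

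Our algorithm first computes a family of paths without knowing the solution. We prove that $V$ can be partitioned into paths of this family, compatibly with an optimal attack, so that contracting them leaves polylogarithmic treewidth for fixed $k$. A dynamic program then searches all such partitions.

Several ingredients are borrowed. The exchange argument is the one behind important separators [20]. The path families use oblivious routing [22], multiplicative weights [14], and the separator recursion for planar directed Steiner trees [2,11]. Our random clocks resemble the exponential shifts of [21]. Contraction of clusters to small treewidth is used for metric embeddings in [3], and the dynamic program follows [1].

## 2. Precomputed paths

This section constructs families of paths that can stand in for the paths of any flow.

We may assume that only vertices are destroyed. For Problem 1.1, subdivide each edge by a vertex with the cost of that edge and zero loss. This multiplies $n$ by a constant. It preserves $H$-minor-freeness once $H$ is enlarged to an apex graph of minimum degree at least 3. Replace all costs above $B$ by $B+1$.

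Paths are directed when $G$ is. Components, distances, minors and treewidth refer to the underlying undirected graph.

**Lemma 2.1.** *If every vertex of an $H$-minor-free graph is within distance $r\ge1$ of one of $k$ given vertices, then its treewidth is $O(r\sqrt k)$.*

**Proof.** Let $\Gamma_t$ be the $t\times t$ grid, triangulated by parallel diagonals, with one corner joined to all boundary vertices. Fomin, Golovach and Thilikos [9] proved that, for a constant $c_H$, every connected $H$-minor-free graph of treewidth at least $c_Ht$ can be contracted to $\Gamma_t$.

Contraction does not increase distances, so such a $\Gamma_t$ is covered by $k$ balls of radius $r$. If $t>4r+2$, then $(t-4r-2)^2$ vertices are farther than $2r$ from the boundary. A ball containing one of them has at most $(2r+1)^2$ vertices. Hence $t\le(2r+1)(\sqrt k+2)$. □

**Lemma 2.2.** *Let $T^+$ be a forest of at most $k$ rooted trees in $G$, and let $K^\circ\subseteq V(T^+)$ contain all children of its members. Call the part in $K^\circ$ of a tree path starting at a root a branch. For some $p=O(\sqrt k\log n)$, there are at most $p$ branches whose deletion from $G[K^\circ]$ leaves components of at most $|K^\circ|/2$ vertices.*

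**Proof.** Link each non-leaf vertex of $T^+[K^\circ]$ to a child with the most descendants. This partitions $K^\circ$ into paths, and each branch meets at most $1+\log n$ of them. In $G[V(T^+)]$, contract each of these paths and each component of $T^+-K^\circ$. By Lemma 2.1 the result has treewidth $O(\sqrt k\log n)$.

Weight each of its vertices by the number of vertices of $K^\circ$ it represents. Deleting some bag of a tree decomposition leaves components of weight at most $|K^\circ|/2$. Extend the paths in that bag upward to branches. □

The branches can be found by enumeration in time $n^{O(p)}$.

A *packing* is a multiset of paths in which each vertex $v$ is used at most $c(v)$ times. All path families below contain the single vertices and are closed under subpaths.

**Definition 2.3.** A family $\mathcal Q$ is an *$\alpha$-family* if, for every packing $\mathcal P$ of $L$ paths with $1\le L\le B$ and every $F'\subseteq V$, some $Q\in\mathcal Q$ has the same ends as a path of $\mathcal P$ and satisfies

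$$|V(Q)\cap F'|\le \alpha\, c(F')/L. \tag{1}$$

For a *rooted $\alpha$-family*, we consider only packings of paths from $S$ to $V\setminus S$ and sets $F'\subseteq V\setminus S$, and we allow $Q$ to start at any source.

**Proposition 2.4.**

(a) *If $G$ arises by subdivision from an undirected graph with indestructible vertices, an $O(\log n)$-family of polynomial size can be computed in polynomial time.*

(b) *In general, a rooted $O(\sqrt k\log^3 n)$-family of size $n^{O(\log(nB))}$ can be computed in time $n^{O(\sqrt k\log(nB))}$.*

(c) *If $G$ is connected and undirected, an $O(\log^5 n)$-family can be computed in time $n^{O(\log(nB))}$.*

Parts (b) and (c) use the following construction. Put $h=\lfloor\log n\rfloor+1$ and $\beta=13hp$. A *state* is a pair $(T,K)$, where $T$ is a forest of at most $k$ out-trees in $G$ and $K\subseteq V\setminus V(T)$. A path *enters* the state if it lies in $G[K]$ and its first vertex has an in-neighbor in $T$.

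For a state with $K\ne\emptyset$ and each $\lambda\in\{1,\dots,2B\}$, perform $\lambda$ rounds, starting with vertex lengths $\ell(v)=1/c(v)$ on $K$. In each round put

$$\Phi=\sum_{v\in K}c(v)\ell(v),\qquad \Delta=8h\Phi/\lambda .$$

Choose a set $Y\subseteq K$ with $\ell(Y)\le p\Delta$, as described below, and multiply $\ell(v)$ by $1+1/c(v)$ for each $v\in Y$.

A round increases $\Phi$ by $\ell(Y)\le 8hp\Phi/\lambda$, so at the end $\Phi\le ne^{8hp}$. A vertex chosen $m$ times contributes $(1+1/c(v))^m\ge2^{m/c(v)}$ to $\Phi$. Hence $m\le\beta c(v)$, and in a uniformly random round

$$\Pr[v\in Y]\le\beta c(v)/\lambda. \tag{2}$$

To choose $Y$, let $K^\circ$ be the set of last vertices of entering paths of length at most $\Delta$. Shortest entering paths extend $T$ to a forest $T^+$ on $V(T)\cup K^\circ$. Let $Y$ be the union of the branches given by Lemma 2.2. Each has length at most $\Delta$, as required.

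The round *generates* the forest $T'$ obtained by adding these branches to $T$. We repeat the construction on the state $(T',K')$ for every component $K'$ of $G[K^\circ]-Y$. Each state has at most $4B^2n$ successors, and $|K'|\le|K|/2$. Thus $n^{O(\log(nB))}$ forests are generated in all.

**Lemma 2.5.** *Let a packing of $\lambda\le2B$ paths enter $(T,K)$, where $|K|<2^j$. One can randomly discard some of the paths, and replace each of the others by a path in a generated forest from a root to the same last vertex, so that in expectation*

(i) *at most $j\lambda/(8h)$ paths are discarded, and*

(ii) *at most $j\beta c(v)$ replacements contain any given $v\in K$.*

**Proof.** We use induction on $j$. There is nothing to prove if $j=0$ or $\lambda=0$. Otherwise choose one of the $\lambda$ rounds uniformly at random. In that round the paths have total length at most $\Phi$. Discard those longer than $\Delta$, of which there are at most $\lambda/(8h)$. The others lie in $K^\circ$.

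Replace a path ending in $Y$ by the corresponding path of $T'$. For any other path, take its part after its last vertex in $Y$, or the whole path if it misses $Y$. This part enters some successor $(T',K')$. Apply the induction hypothesis to each successor. The successors receive at most $\lambda$ paths in total, which gives (i).

If $v\in Y$, at most $\lambda$ replacements contain $v$. By (2), this case contributes at most $\beta c(v)$ to the expectation. If $v\notin Y$, only the successor containing $v$, if any, can use it. This contributes at most $(j-1)\beta c(v)$ and gives (ii). □

**Proof of Proposition 2.4.** Suppose a random procedure replaces at least $L/2$ of the $L$ paths in expectation, and the replacements use each $v\in F'$ at most $\gamma c(v)$ times in expectation. By averaging, some replacement satisfies (1) with $\alpha=2\gamma$. We give such a procedure in each case.

(a) Räcke [22] computes in polynomial time, for each pair of vertices of a connected edge-capacitated undirected graph, a distribution on polynomially many paths joining them. If a demand can be routed within the capacities, then routing it by these distributions exceeds them by a factor $O(\log n)$ at most.

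Apply this to each component, giving both halves of a subdivided edge the cost of that edge as capacity. A packing respects these capacities. After rerouting, each subdivision vertex $v$ is used $O(\log n)c(v)$ times in expectation. Each original vertex $v$ is used at most $L<c(v)$ times.

(b) Start from the state in which $T$ consists of the isolated sources and $K=V\setminus S$. Let $\mathcal Q$ consist of the directed paths in the generated forests. Apply Lemma 2.5, with $j=h$, to the parts of the given paths after their last source. This gives $\gamma=h\beta=O(\sqrt k\log^3n)$.

(c) Here we use Lemma 2.2 and the construction with $k=1$. For a connected set $K$, initially $V$, and each $\lambda\le B$, perform $\lambda$ rounds with $\ell,\Phi,\Delta$ as before, but choose $Y$ as follows.

Take a shortest-path tree of $G[K]$ from any vertex. Let $g(v)$ be the length of the tree path to $v$, including both ends, and put $J_v=[g(v)-\ell(v),g(v)]$. Intervals of adjacent vertices intersect. For a uniformly random $\theta\in[0,\Delta)$, the interval $J_v$ meets $\theta+\Delta\mathbb Z$ with probability at most $\ell(v)/\Delta$. We can therefore fix $\theta$ so that the set $M$ of these vertices has $c(M)\le\Phi/\Delta=\lambda/(8h)$.

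If $M=K$, put $Y=\emptyset$. Otherwise the intervals of a largest component of $G[K]-M$ lie in a single gap $(a,a+\Delta)$ of $\theta+\Delta\mathbb Z$. Let $K^\circ$ consist of all vertices whose intervals lie in this gap. Together with the vertices satisfying $g(v)-\ell(v)\le a$, they form a subtree to which Lemma 2.2 applies. We obtain at most $p$ branches $Y_i$, each of length less than $\Delta$. Their union $Y$ has $\ell(Y)\le p\Delta$, so (2) holds again.

Every component of $G[K]-M-Y$ has at most $|K|/2$ vertices, and we recurse on each. We also run the earlier construction from each state $(Y_i,K\setminus V(Y_i))$, with $Y_i$ rooted at one end and counted among the generated forests. Let $\mathcal Q$ consist of the paths that are concatenations of at most two paths in generated forests. The size and the running time are $n^{O(\log(nB))}$.

Given a packing of $\lambda$ paths in $G[K]$, choose a random round. Discard the paths meeting $M$, and pass those missing $M\cup Y$ to the recursion. Assign each remaining path to one $Y_i$ that it meets. Its parts before its first and after its last vertex on $Y_i$, when nonempty and oriented away from $Y_i$, enter $(Y_i,K\setminus V(Y_i))$. For each $i$ these parts form a packing of at most $2B$ paths, to which we apply Lemma 2.5. If no part of a path is discarded, both its ends are joined to the root of $Y_i$ by forest paths. Their union contains a replacement in $\mathcal Q$.

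Over all $h$ levels, at most $L/8$ paths are discarded at the sets $M$. In expectation, at most $2L/8$ are lost through Lemma 2.5. At each level, a vertex $v$ is used at most $\beta c(v)$ times in expectation as a member of $Y$, and at most $ph\beta c(v)$ times otherwise. Thus $\gamma=h(1+ph)\beta=O(\log^5n)$. □

## 3. Quasi-polynomiality of case with fixed number of sources

We prove Theorems 1.3 and 1.5 together, in the following two settings.

* For *attacks*, first delete the vertices that no source can reach, since their losses are constant. Call a vertex set *small* if it contains no source. Let $\mathcal Q$ come from Proposition 2.4(a) or (b).
* For *separators*, call $X$ *small* if $|X|\le\varepsilon n/q$, and put $k=\lfloor q/\varepsilon\rfloor$. Let $\mathcal Q$ come from Proposition 2.4(c).

In both settings, subsets of small sets are small, and there are no $k+1$ disjoint sets that are not small. Let $\alpha\ge1$ be the parameter of $\mathcal Q$, and let $N(X)$ be the set of in-neighbors of $X$ outside $X$. Call $F\subseteq V$ *tight* if

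$$c(F\cap X)\le c(N(X)\setminus F)\quad\text{for every small }X. \tag{3}$$

**Lemma 3.1.** *A cheapest optimal attack for any budget $b\le B$ is tight. So is a minimum-cost $(q,\varepsilon)$-separator.*

**Proof.** If (3) fails for $X$, then $F^*=(F\setminus X)\cup N(X)$ is cheaper than $F$.

For attacks, a path from a source in $G-F^*$ cannot enter $X$, and so it avoids $F$. By monotonicity, $\mathrm{dscn}(F^*)\ge\mathrm{dscn}(F)$, a contradiction.

For separators, remove $X\cup N(X)$ from the parts and add $X$ to a smallest part. That part has at most $n/q+\varepsilon n/q$ vertices. Hence $F^*$ is a separator, again a contradiction. □

Fix a tight set $F$ with $c(F)\le B$. A path of $\mathcal Q$ is *clean* if it avoids $F$ or is a single vertex. Let $\delta(u,v)$ be the least number of paths in a sequence of clean paths such that the first contains $u$, the last contains $v$, and consecutive paths intersect or are adjacent. The function $\delta$ is symmetric and satisfies the triangle inequality.

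**Lemma 3.2.** *There is a set $Z$ of at most $k$ vertices such that every $v$ has $\delta(v,z)=O(\alpha\log B)$ for some $z\in Z$.*

**Proof.** Fix $v$, and put $U_r=\{u:\delta(u,v)\le r\}$ and $\rho=\lceil4\alpha\rceil+2$. For $r\ge1$ let $U=U_r$, $U'=U_{r+\rho}$ and $L=\max\{1,c(F\cap U)\}$. We claim that

$$\text{if } U' \text{ is small, then } c(F\cap U')\ge2L. \tag{4}$$

Let $D=S$ for attacks and $D=V\setminus U'$ for separators. In both cases $D$ is nonempty and disjoint from $U'$. We first find a packing of $L$ paths from $D$ to $U$. If $L=1$, any path from $D$ to $v$ will do.

Otherwise let $M$ be a vertex set meeting all paths from $D$ to $F\cap U$. Let $X$ consist of the vertices that can reach $(F\cap U)\setminus M$ in $G-M$. Then $X$ avoids $D$, so it is small, and $N(X)\subseteq M$. By (3),

$$L\le c(F\cap X)+c(F\cap M)\le c(M\setminus F)+c(F\cap M)=c(M).$$

Menger's theorem with vertex capacities now gives the packing.

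Suppose $c(F\cap U')<2L$. By (1) with $F'=F\cap U'$, some $Q\in\mathcal Q$ leads from $D$ to $U$ and has fewer than $2\alpha$ vertices in $F\cap U'$. Let $w$ be its last vertex outside $U'$. The part of $Q$ after $w$ splits into fewer than $4\alpha+1$ clean paths. Adding the single vertex $w$, we get $\delta(w,v)\le r+\rho$. This contradicts $w\notin U'$ and proves (4).

By (4), if $U_{1+j\rho}$ is small and $j\ge1$, then $c(F)\ge2^j$. Hence $U_{r^*}$ is not small for $r^*=1+\rho(\lfloor\log B\rfloor+1)$. This holds for every $v$. Choose a maximal set $Z$ of vertices whose sets $U_{r^*}$ are pairwise disjoint. Then $|Z|\le k$, and every $v$ has $\delta(v,z)\le2r^*$ for some $z\in Z$. □

The sequences for different vertices may cross each other many times. The next proposition turns them into a partition.

**Proposition 3.3.** *There is a partition of $V$ into clean paths whose contraction leaves a graph of treewidth at most $\tau=O(\sqrt k\,(\alpha\log B+\log n))$.*

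**Proof.** By Lemma 3.2, each $v$ has a walk to $Z$ in the underlying graph that is a concatenation of at most $R=O(\alpha\log B)$ clean paths. Cutting out a closed subwalk does not increase their number. We thus get a path $W_v$ from $v$ to $Z$, divided into at most $R$ disjoint clean *pieces*.

Give each $v$ an independent Poisson clock of rate 1. At its $j$th ring, paint the $j$th piece of $W_v$ in a new color, covering any earlier paint. Let $t(x)$ be the last time at which $x$ is painted. Almost surely all rings are distinct. At the end, the maximal subpaths of pieces that retain their own color partition $V$ into clean paths, which we call *cells*.

Starting from any vertex $x_0$, define a sequence as follows. Suppose $x_i$ was last painted by a piece of $W_v$. Let $x_{i+1}$ be the first vertex after $x_i$ on $W_v$ with $t(x_{i+1})>t(x_i)$, and stop if there is none. Later pieces of $W_v$ are painted later, so all vertices passed over belong to the cell of $x_i$. Hence the cells of $x_i$ and $x_{i+1}$ are adjacent, and the last cell meets $Z$.

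Inductively, $t(x_i)$ is a stopping time. At that time we know which pieces are still unpainted. So we know whether $x_{i+1}$ exists, which vertex it is, and an unpainted piece containing it. The difference $t(x_{i+1})-t(x_i)$ is at least the wait for the next ring of that piece's clock. Conditionally on the past, this wait is exponential with mean 1. Therefore $\mathbb E[e^{-t(x_j)}\mathbf 1_{\{x_j\text{ exists}\}}]\le2^{-j}$, and

$$\Pr[x_j\text{ exists and }t(x_j)\le\theta]\le e^{\theta}2^{-j}. \tag{5}$$

The time $\sigma$ of the $R$th ring of a clock has $\mathbb E e^{\sigma/2}=2^R$. Put $\theta=2(R+\log n+2)$. The probability that some piece is painted after time $\theta$ is at most $n2^Re^{-\theta/2}<1/4$. For $j=\lceil2\theta+\log n+2\rceil$, the sum of (5) over all $x_0$ is at most $1/4$.

Thus, with positive probability, no sequence reaches index $j$. After contraction, every cell is then within distance $j=O(R+\log n)$ of one of the at most $k$ cells meeting $Z$. Lemma 2.1 completes the proof. □

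This partition depends on the unknown set $F$, so we search over all candidates. Consider vertex labelings subject to constraints on single vertices and on the two ends of each edge. Each labeled vertex has a profit and a vector of nonnegative integer counters, both summed over the vertices. Totals are recorded up to prescribed bounds, with $m$ possible counter vectors.

**Lemma 3.4.** *Let $\mathcal C$ be a family of labeled paths. In time $(n|\mathcal C|)^{O(\tau+1)}m^{O(1)}$ one can compute a list of feasible labelings with the following property. Suppose a feasible labeling within the counter bounds splits into members of $\mathcal C$ whose contraction leaves treewidth at most $\tau$. Then the list contains a labeling with the same counters and at least the same profit.*

**Proof.** A subproblem is a pair $(\mathcal A,K)$, where $\mathcal A$ is a set of at most $\tau$ disjoint members of $\mathcal C$ and $K$ is a component of $G$ minus their vertices. For each counter vector we store the best labeling of $K$ found that is consistent with $\mathcal A$.

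Process the subproblems by increasing $|K|$. Try every $C\in\mathcal C$ inside $K$ that satisfies the constraints, both internally and with $\mathcal A$. For each component $K'$ of $G[K]-C$, let $\mathcal A'$ consist of the members of $\mathcal A\cup\{C\}$ adjacent to $K'$. If always $|\mathcal A'|\le\tau$, combine $C$ with the tables of the subproblems $(\mathcal A',K')$, one table at a time. Finally combine the tables $(\emptyset,K)$ of the components of $G$. Every labeling produced is feasible, and the time is as claimed.

A graph of treewidth at most $\tau$ has an elimination forest with the following properties. Each subtree induces a connected subgraph with at most $\tau$ outside neighbors, and deleting its root leaves the child subtrees as components. Choosing the paths $C$ according to such a forest for the contracted graph proves the last assertion by induction. □

**Proof of Theorem 1.3.** Label each vertex either as destroyed or by a set $\Lambda(v)\subseteq S$. Require $s_i\in\Lambda(s_i)$ unless $s_i$ is destroyed. Require $\Lambda(u)\subseteq\Lambda(v)$ for each arc $(u,v)$ with neither end destroyed, where an undirected edge counts as two arcs. The profit of $v$ is $d_v(S\setminus\Lambda(v))$, or $d_v(S)$ if $v$ is destroyed. The only counter is the destruction cost, recorded up to $B$.

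In a feasible labeling, $\Lambda(v)$ contains every source that still reaches $v$. The profit is therefore at most the damage caused by the destroyed vertices. Equality holds for the *true* labeling, in which $\Lambda(v)$ is exactly that set of sources.

For a budget $b$, let $F$ be a cheapest optimal attack, and apply Lemma 3.1 and Proposition 3.3. Along a clean path the true labels can only grow, so they are described by the position at which each source first appears. Let $\mathcal C$ consist of the destroyed single vertices and the paths of $\mathcal Q$, each with its at most $(n+1)^k$ labelings of this form. Lemma 3.4 then yields an optimal attack for every $b$.

With Proposition 2.4(b), we have $|\mathcal C|=n^{O(k+\log(nB))}$ and $\tau=O(k\log^3n\log B)$. This gives the first bound.

For undirected edge attacks use Proposition 2.4(a), so that $\tau=O(\sqrt k\log n\log B)$. True labels are now constant on clean paths, and the distinct nonempty labels are disjoint. Enumerate the at most $(k+1)^k$ collections of disjoint nonempty subsets of $S$. For each collection, $\mathcal C$ has polynomial size. This gives the second bound. □

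**Proof of Theorem 1.5.** Label each vertex as destroyed or by one of $1,\dots,q$, and require adjacent surviving vertices to have equal labels. The counters are the cost and the $q$ part sizes. The labels of an optimal separator are constant on clean paths. If its cost is at most $B$, then Lemma 3.1, Proposition 3.3 and Lemma 3.4 apply with $|\mathcal C|=n^{O(\log(nB))}$ and $\tau=O(\log^5n\log B)$. Return the cheapest balanced labeling in the list, if there is one. □

Randomness is used only in the analysis, so both algorithms are deterministic.

## 4. NP-hardness of case with two sources and binary costs

Let $s_2$ be a sink of $s_1$. Two-source multicut is then equivalent to labeling the vertices by $0,1,2$, so that $s_i$ has label $i$ and no sink of $s_i$ has label $i$, while minimizing the cost of the edges whose ends differ. Indeed, these edges form a multicut. Conversely, given a multicut, label the component of $s_i$ by $i$ and all other vertices by $0$.

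**Proof of Theorem 1.4.** We reduce from maximum independent set in planar graphs without isolated vertices, which is NP-hard [13].

*A drawing on a line.* Take a straight-line drawing with distinct abscissae. Draw an $x$-monotone polygonal curve through all vertices that crosses the edges transversally and polynomially often. Subdivide each edge at its crossings. If their number is odd, replace one crossing by two consecutive points of the curve, joined by a short edge. Subdividing an edge twice raises the independence number by exactly one.

We may therefore assume that the input graph $G_0$ has its $\nu$ vertices on a horizontal line, and that its $\eta$ edges are noncrossing arcs above or below the line. Split each vertex into consecutive *points*, one for each incident arc, keeping the arcs noncrossing.

Place a *hub* in each region of each half-plane. The hubs of the upper and lower unbounded regions are $s_1$ and $s_2$. Each point $u$ has an upper hub $a(u)$ and a lower hub $b(u)$ in regions incident with it. On the side of its own arc, use the region outside that arc.

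*Gadgets.* At the right end $w$ of an arc, add the edges $wa(w)$ and $wb(w)$, each of cost 1. If these hubs have labels 1 and 2, the minimum cost is 1, attained exactly when $w$ has label 1 or 2.

At the left end $u$ of an upper arc, write $a=a(u)$ and $b=b(u)$, and let $a'$ be the hub directly inside the arc. Put new vertices $y,z$ on the arc, in this order from $u$. Make $y$ a sink of $s_1$, and make $z$ and $a'$ sinks of $s_2$. Add edges with costs

$$c(ua)=c(ub)=5,\qquad c(uy)=c(yz)=3,\qquad c(ua')=2,\qquad c(za)=c(za')=1.$$

When $a,b$ have labels $1,2$, the cost of this gadget, minimized over the label of $y$, is as follows.

| label of $u$ | $(z,a')=(1,1)$ | $(1,0)$ | $(0,1)$ | $(0,0)$ |
|---|---|---|---|---|
| 1 | 11 | 14 | **10** | 11 |
| 2 | **10** | 11 | 12 | 11 |
| 0 | 15 | 14 | 14 | 11 |

Thus, at minimum cost, $a'$ has label 1 and $(u,z)$ has labels $(1,0)$ or $(2,1)$. For lower arcs use the mirror image, exchanging the two sources and their labels.

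Call a labeling *regular* if upper hubs have label 1, lower hubs have label 2, and every gadget has its minimum cost. In a regular labeling put $x_u=1$ if the point $u$ has label 1, and $x_u=0$ if it has label 2. Every 0–1 vector $x$ arises in this way.

*Light edges.* Add the following edges of cost 1, whose contributions in a regular labeling are as stated.

* For an upper arc from $u$ to $w$, add $zw$ and $wb(w)$. They contribute $1-(1-x_u)x_w+x_w=1+x_ux_w$.
* For a lower arc from $u$ to $w$, add $zw$ and $ub(u)$. They contribute $1-x_u(1-x_w)+x_u=1+x_ux_w$.
* For each vertex of $G_0$, join its consecutive points, and join its first point to that point's upper hub. These edges contribute 0 if all its points have $x=1$, and at least 1 otherwise. They contribute exactly 1 if all have $x=0$.

The graph is planar, since each hub is joined only to vertices on the boundary of its region, and all other edges run along the arcs or the line.

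Let $\iota$ be the independence number of $G_0$. Let $I$ be the set of vertices all of whose points have $x=1$. The light edges contribute at least

$$\eta+|E(G_0[I])|+\nu-|I|\ \ge\ \eta+\nu-\iota ,$$

and a maximum independent set attains this bound.

*Scaling.* Let $\omega$ be the number of light edges, and put $\mu=\omega+21$. Multiply the costs of the gadget at the $j$th point from the right by $\mu^j$. Then merge parallel edges by adding their costs. All costs have polynomially many bits. Let $C_0$ be the total gadget cost of a regular labeling, so that every regular labeling costs at most $C_0+\omega$.

In an irregular labeling, consider the leftmost gadget whose cost is not the stated minimum. Its hubs $a,b$ have the correct labels, because each is a source or the inner hub of a gadget farther left. So this gadget exceeds its minimum by at least $\mu^j$, for some $j\ge1$. The gadgets to its right save at most $10\sum_{i=1}^{j-1}\mu^i\le20\mu^{j-1}$. The labeling therefore costs at least $C_0+\mu^{j-1}(\mu-20)>C_0+\omega$.

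Hence an optimal labeling is regular, and the minimum multicut costs $C_0+\eta+\nu-\iota$. □

**Remark 4.1.** Identify all upper hubs with $s_1$ and all lower hubs with $s_2$. The hub labels are then fixed, so it suffices to multiply every gadget by $\mu$. The costs become polynomially bounded, and the graph is planar after deleting the two sources, hence $K_7$-minor-free. Thus Theorem 1.3 does not extend to every excluded minor unless NP has quasi-polynomial algorithms.

**Remark 4.2.** We have not shown that the logarithms in the exponents are necessary. It remains open whether planar multicut with unit costs and a fixed number of sources is solvable in polynomial time.
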